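\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black, urlcolor=black]{hyperref}

\title[Optimal comparison for centered random permutations]
{Optimal comparison of centered random permutation matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\supp}{supp}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
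We find the best asymptotic constant with which a centered uniform $N\times N$ permutation matrix can be dominated by a real matrix with independent centered entries of average variance at most $1/N$.
For expected operator norms of linear combinations with matrix coefficients of arbitrary size, every such model loses a factor of at least $3/\sqrt{\pi}-o(1)$.
An explicit i.i.d.\ law attains this factor for all convex functions at once, and we characterize the i.i.d.\ laws that are optimal. The Bernoulli law is not one of them.
For uniformly bounded entries and $k=o(N)$, the loss is at least $(3/\sqrt\pi-o(1))^k$, both for $k$th moments of the norm and for combinations of products of $k$ entries.
The main step solves an extremal problem: over all i.i.d.\ weights of mean zero and variance one, the largest expected value of the optimal assignment is $(\sqrt\pi/3+o(1))N^{3/2}$.
\end{abstract}

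\maketitle

\section{Introduction}

Random permutations are the basic ingredient of random regular graphs and random lifts. The spectral estimates for these models in \cite{B20} and \cite{BC19} are moment computations for the centered matrix $[g]$, where $g$ is uniform in the symmetric group $S_N$ and $[g_{ij}]=g_{ij}-1/N$. They exploit the weak dependence between the entries of $[g]$.

Collins and Nagatsu \cite{CN} built a Weingarten calculus for these entries. They were motivated by a question of Bordenave: how far can the moments of $[g]$ be compared with those of $[B]$, the centered matrix of independent Bernoulli variables of parameter $1/N$? Their uniform estimates give, for $p\geq2$ and $N\gg pk^3$,
\begin{equation}\label{eq:CN}
\int_{g\in S_N}[g_{11}]^p\cdots[g_{kk}]^p\,\d g=N^{-k}\bigl(1+O(pk^3/N)\bigr),
\end{equation}
which is the Bernoulli value to leading order \cite[Example 7.1]{CN}. Cardin, Collins and Nagatsu \cite{CCN} then proved that the ratio of the two moments tends to one exactly when $k=o(\sqrt N)$. These results treat one monomial at a time.

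In the applications, the entries are summed against matrix coefficients, and the quantity of interest is an operator norm. We ask how much of the comparison survives at this level. Given a random matrix $Y$ with independent entries, we look for the smallest $c$ such that
\begin{equation}\label{eq:comparison}
\int_{g\in S_N}\Bigl\|\sum_{i,j}[g_{ij}]\,a_{ij}\Bigr\|^k\d g
\leq c^k\,\E\Bigl\|\sum_{i,j}Y_{ij}\,a_{ij}\Bigr\|^k
\end{equation}
for all $n$ and all $a_{ij}\in M_n(\mathbb C)$. The entries of $Y$ are real and centered, and are normalized by $\sum_{i,j}\E Y_{ij}^2\leq N$; note that $\sum_{i,j}[g_{ij}]^2=N-1$. Their laws may depend on $i$, $j$ and $N$. In view of \eqref{eq:CN}, one might hope for $c=1+o(1)$, if not for $[B]$ then for a better chosen model. We prove that this is impossible, and we identify the best model.

(1) Every such $Y$ requires $c\geq 3/\sqrt\pi-o(1)$ for $k=1,2$, where $3/\sqrt\pi=1.692\ldots$. If the entries are uniformly bounded, the same holds for all $k=o(N)$ (Theorem \ref{thm:main}).

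(2) The constant $3/\sqrt\pi+o(1)$ is attained, for all $k$ and indeed for all convex functions, by bounded i.i.d.\ entries such that
\[
N\,\P(Y_{11}>x)\longrightarrow\frac2\pi\sqrt{\frac Lx}\,\arccos\sqrt{\frac xL},
\qquad 0<x\leq L:=\frac{3\sqrt\pi}{4}.
\]
Up to sign, every i.i.d.\ model that is asymptotically optimal for $k=1$ has this limiting tail (Theorem \ref{thm:main}). For $[B]$ and $k=o(N)$, the best constant tends to $1.838\ldots$ (Example \ref{ex:Bernoulli}).

(3) For uniformly bounded entries and $k=o(N)$, a factor of at least $(3/\sqrt\pi-o(1))^k$ is also lost on some combination, with matrix coefficients, of products of $k$ entries in distinct rows and columns (Theorem \ref{thm:products}).

(4) These statements rest on a sharp bound for the random assignment problem (Theorem \ref{thm:assignment}). It implies that
\begin{equation}\label{eq:extremal}
\sup\ \E\max_{h\in S_N}\sum_{i=1}^N\xi_{i\,h(i)}
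=\Bigl(\frac{\sqrt\pi}{3}+o(1)\Bigr)N^{3/2},
\end{equation}
where the supremum runs over all i.i.d.\ arrays $(\xi_{ij})$ of mean zero and variance one.

Let us describe the closest earlier work. For the orthogonal group, a Gaussian comparison of the form \eqref{eq:comparison} goes back to Marcus and Pisier \cite{MP}, and Tropp \cite{T} improved the constant. The proof conditions a Gaussian matrix on its polar factor. Proposition \ref{prop:coupling} is the same idea, with the optimal assignment as the polar factor. For permutations, averages of lattice norms were estimated up to constants in \cite{KwS}, and couplings with product spaces are used in \cite{FKLM}. The Bernoulli constant is read off from the Karp--Sipser formula \cite{KaS}, \cite{BLS}, which plays a similar role for contention resolution schemes \cite{NV}.

The main work here is the optimization over the law. For the maximum of $N$ i.i.d.\ variables, the analogue of \eqref{eq:extremal} is due to Gumbel \cite{G} and to Hartley and David \cite{HD}. Applied to each row, it bounds the constant in \eqref{eq:extremal} by $1/\sqrt2=0.707\ldots$. Bernoulli weights give $0.544\ldots$, and the true value is $\sqrt\pi/3=0.590\ldots$. Maximal assignments for a fixed law are studied in \cite{MS} and \cite{LT}, but we know of no earlier solution of the extremal problem. Our upper bound adapts the interpolation method for diluted systems \cite{FL}, with a random perturbation in the spirit of \cite{Mo}. Our lower bound uses the method of Aldous \cite{A92}, \cite{A01}. They meet because of an explicit solution of the distributional equation for maximum weight matchings considered in \cite{GNS}.

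Section \ref{sec:constants} relates \eqref{eq:comparison} to the assignment problem. Section \ref{sec:optimal} introduces the extremal law and states the main theorems. The bounds on the assignment problem are proved in Sections \ref{sec:reduction} and \ref{sec:asymptotics}. Section \ref{sec:products} treats products of entries, and Section \ref{sec:examples} returns to the Bernoulli model.

\section{Comparison Constants}\label{sec:constants}

\subsection{Notations}
We take $N\geq2$ and identify $h\in S_N$ with the matrix $h_{ij}=\mathbf 1_{\{h(i)=j\}}$. If $J$ is the matrix of ones, then $[g]=g-J/N$. The letter $C$ denotes an absolute constant, and $t_+=\max(t,0)$. For $x,y\in M_N(\mathbb R)$, we put
\[
\langle x,y\rangle=\sum_{i,j}x_{ij}y_{ij},\qquad |x|_2=\langle x,x\rangle^{1/2},\qquad
A(x)=\max_{h\in S_N}\langle x,h\rangle.
\]

Let $\I_N$ be the class of real $N\times N$ random matrices $Y$ with independent centered entries and $\E|Y|_2^2\leq N$. For $Y\in\I_N$ and an integer $k\geq1$, let $c_k(Y)\in[0,\infty]$ be the infimum of the constants $c>0$ for which \eqref{eq:comparison} holds for all $n$ and all $a_{ij}\in M_n(\mathbb C)$. We also put
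\[
m(Y)=\max\bigl(\E A(Y),\,\E A(-Y)\bigr).
\]

Our test coefficients are the diagonal matrices $u_{ij}=\operatorname{diag}(h_{ij})_{h\in S_N}$ of size $N!$. They define the seminorm
\[
\|x\|_*=\Bigl\|\sum_{i,j}x_{ij}u_{ij}\Bigr\|=\max\bigl(A(x),A(-x)\bigr).
\]
Since $\langle[g],h\rangle=\langle g,h\rangle-1$, we have $\|[g]\|_*=A([g])=N-1$ for every $g$.

\subsection{Comparison through the assignment problem}
For i.i.d.\ entries, the best constant in the convex order has an exact expression.

\begin{proposition}\label{prop:coupling}
Let $Y\in\I_N$ have i.i.d.\ entries that are not almost surely zero, and put $\lambda=(N-1)/\E A(Y)$. There is a coupling of $Y$ with a uniform $g\in S_N$ such that $[g]=\lambda\,\E[Y\mid g]$. Consequently,
\begin{equation}\label{eq:convex}
\int_{g\in S_N}\Phi([g])\,\d g\leq\E\,\Phi(\lambda Y)
\end{equation}
for every convex $\Phi:M_N(\mathbb R)\to\mathbb R$. No smaller positive number can replace $\lambda$.
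\end{proposition}

\begin{proof}
We have $\E A(Y)>0$, as one sees by restricting the maximum to two permutations with disjoint supports. Given $Y$, choose $g$ uniformly among the maximizers of $h\mapsto\langle Y,h\rangle$. For $h_1,h_2\in S_N$, the pair $(h_1Yh_2,h_1gh_2)$ has the law of $(Y,g)$. Hence $g$ is uniform, and $\psi(h)=\E[Y\mid g=h]$ satisfies $\psi(h_1hh_2)=h_1\psi(h)h_2$.

In particular, $\psi(I)$ commutes with $S_N$, so that $\psi(h)=\alpha h+\beta J$ for some real $\alpha,\beta$. The relation $\E Y=0$ gives $\beta=-\alpha/N$. Moreover, $\E A(Y)=\E\langle\psi(g),g\rangle=\alpha(N-1)$, so $\alpha=1/\lambda$. Jensen's inequality yields \eqref{eq:convex}, and $\Phi=A$ shows that $\lambda$ is optimal.
\end{proof}

Applying this to $Y$ and $-Y$, and testing \eqref{eq:comparison} with $a_{ij}=u_{ij}$, we obtain the following.

\begin{corollary}\label{cor:twosided}
For $Y$ as in Proposition \ref{prop:coupling} and every $k\geq1$,
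\[
\frac{N-1}{(\E\|Y\|_*^k)^{1/k}}\leq c_k(Y)\leq\frac{N-1}{m(Y)}.
\]
\end{corollary}

The two denominators are close to each other.

\begin{lemma}\label{lem:concentration}
For every $Y\in\I_N$, we have $(\E\|Y\|_*^2)^{1/2}\leq m(Y)+\sqrt{2N}$. If in addition $|Y_{ij}|\leq b$ for all $i,j$, then for every $k\geq1$,
\[
\Bigl(\E\bigl|\|Y\|_*-\E\|Y\|_*\bigr|^k\Bigr)^{1/k}\leq Cb\sqrt{kN}.
\]
\end{lemma}

\begin{proof}
The function $A$ is $1$-Lipschitz in each entry. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} therefore gives $\operatorname{Var}A(\pm Y)\leq\E|Y|_2^2\leq N$. The first claim follows from
\[
\|Y\|_*\leq m(Y)+\max_\pm|A(\pm Y)-\E A(\pm Y)|.
\]
By Talagrand's inequality \cite[Theorem 7.12]{BLM}, a convex $\ell$-Lipschitz function of independent variables in $[-b,b]$ differs from its median by more than $t$ with probability at most $4\exp(-t^2/(16b^2\ell^2))$. We apply this to $\|\cdot\|_*$, for which $\ell=\sqrt N$, and integrate.
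\end{proof}

\section{The Optimal Independent Model}\label{sec:optimal}

\subsection{A specific pair of distributions}
Put $L=3\sqrt\pi/4$, so that
\begin{equation}\label{eq:L}
\frac{2L}{9}+\frac{\pi}{8L}=\frac{\pi}{4L}=\frac{\sqrt\pi}{3}.
\end{equation}
From now on, $X$ and $X'$ are independent copies of $LU^2$, where $U$ is uniform on $[0,1]$. Their distribution function is $\varphi(x)=\min(1,\sqrt{x/L})$ for $x\geq0$. We define
\begin{equation}\label{eq:T}
T(x)=\frac{\sqrt L}{\pi}\int_x^L\frac{\d y}{y\sqrt{y-x}}
=\frac2\pi\sqrt{\frac Lx}\,\arccos\sqrt{\frac xL}\qquad(0<x\leq L),
\end{equation}
and $T(x)=0$ for $x>L$. The function $T$ is continuous and nonincreasing. Let $\nu$ be the measure on $(0,L]$ with $\nu((x,\infty))=T(x)$.

\begin{proposition}\label{prop:law}
The following identities hold.
\begin{enumerate}
\item The density of $X+X'$ is at most $\pi/(4L)$, with equality on $(0,L]$. In particular, $\E(w-X-X')_+\leq\pi w^2/(8L)$ for $w\geq0$.
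\item $\int_0^\infty(1-\varphi+\varphi\log\varphi)\,\d x=L/9$.
\item $\E\,T(x+X)=-\log\varphi(x)$ for every $x>0$.
\item $\int w^2\,\nu(\d w)=\int_0^\infty2xT(x)\,\d x=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The density of $X$ is $1/(2\sqrt{Lx})$ on $(0,L]$, and $\int_0^t(x(t-x))^{-1/2}\,\d x=\pi$. This proves (1). The integral in (2) equals
\[
L\int_0^1\bigl(1-\sqrt t+\tfrac12\sqrt t\log t\bigr)\d t=L\bigl(\tfrac13-\tfrac29\bigr).
\]
Both sides of (3) vanish for $x\geq L$. For $x<L$, Fubini's theorem gives
\[
\E\,T(x+X)=\frac1{2\pi}\int_x^L\frac{\d y}{y}\int_0^{y-x}\frac{\d t}{\sqrt{t(y-x-t)}}=\frac12\log\frac Lx.
\]
In the same way,
\[
\int_0^\infty 2xT(x)\,\d x=\frac{2\sqrt L}{\pi}\int_0^L\frac{\d y}{y}\int_0^y\frac{x\,\d x}{\sqrt{y-x}}
=\frac{16L^2}{9\pi}=1.\qedhere
\]
\end{proof}

Let $Y^*$ be the matrix of independent copies of $\xi-\E\xi$, where $\xi\geq0$ has the tail
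\[
\P(\xi>x)=\min\bigl(1,T(x)/N\bigr),\qquad x>0.
\]
By (4), $\E\xi^2\leq1/N$. Thus $Y^*\in\I_N$, and its entries are bounded by $L$. Since $\E\xi\to0$, this sequence of matrices satisfies
\begin{equation}\label{eq:tail}
\lim_{N\to\infty}N\,\P(Y_{11}>x)=T(x)\qquad\text{for every }x>0.
\end{equation}

\subsection{Formulation of the optimal comparison}
We first state the result on the assignment problem. With $K=1$ and a rescaling, it gives \eqref{eq:extremal}.

\begin{theorem}\label{thm:assignment}
\leavevmode
\begin{enumerate}
\item Let $K\geq1$, and let $Y\in\I_N$ satisfy $\E Y_{ij}^2\leq K/N$ for all $i,j$. Then
\[
\frac{\E A(Y)}{N}\leq\frac{\sqrt\pi}{3}+11K^{1/3}N^{-1/6}.
\]
\item A sequence of matrices $Y\in\I_N$ with i.i.d.\ entries satisfies $\E A(Y)/N\to\sqrt\pi/3$ if and only if it satisfies \eqref{eq:tail}.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:reduction} and \ref{sec:asymptotics}. We deduce the main result from it now. No bound on the individual variances is needed here.

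\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For every $Y\in\I_N$ and $k\in\{1,2\}$,
\[
c_k(Y)\geq\frac{3}{\sqrt\pi}-CN^{-1/8}.
\]
If $|Y_{ij}|\leq b$ for all $i,j$, then for every $k\geq1$,
\[
c_k(Y)\geq\frac{3}{\sqrt\pi}-C\bigl(N^{-1/8}+b\sqrt{k/N}\bigr).
\]
\item The matrix $Y^*$ satisfies \eqref{eq:convex} for all convex $\Phi$, with $\lambda=3/\sqrt\pi+o(1)$. In particular, $\sup_kc_k(Y^*)\to3/\sqrt\pi$.
\item A sequence of matrices $Y\in\I_N$ with i.i.d.\ entries satisfies $c_1(Y)\to3/\sqrt\pi$ if and only if there are signs $s_N\in\{-1,1\}$ such that $s_NY$ satisfies \eqref{eq:tail}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=N^{1/8}$, and let $H$ be the set of positions with $\E Y_{ij}^2>K/N$. Then $|H|\leq N^2/K$. We take $a_{ij}=0$ on $H$ and $a_{ij}=u_{ij}$ elsewhere. If $x^\circ$ denotes $x$ with the entries in $H$ replaced by zero, then $\|\sum x_{ij}a_{ij}\|=\|x^\circ\|_*$. Theorem \ref{thm:assignment}(1) and Lemma \ref{lem:concentration} give
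\begin{equation}\label{eq:Yside}
(\E\|Y^\circ\|_*^2)^{1/2}\leq\Bigl(\frac{\sqrt\pi}{3}+CN^{-1/8}\Bigr)N.
\end{equation}
For bounded entries, the same bound holds for $(\E\|Y^\circ\|_*^k)^{1/k}$ after adding $Cb\sqrt{kN}$.

Let $n(g)$ be the number of $i$ with $(i,g(i))\notin H$. We have
\begin{equation}\label{eq:gside}
\int_{g\in S_N}n(g)\,\d g=N-\frac{|H|}{N}\geq N-N^{7/8},
\end{equation}
and $\|[g]^\circ\|_*\geq\langle[g]^\circ,g\rangle\geq n(g)-1$. By Jensen's inequality, the $k$th root of the left-hand side of \eqref{eq:comparison} is at least $N-N^{7/8}-1$. This proves (1).

Part (2) follows from Proposition \ref{prop:coupling}, Theorem \ref{thm:assignment}(2) and part (1). For (3), Corollary \ref{cor:twosided} and Lemma \ref{lem:concentration} show that $c_1(Y)\to3/\sqrt\pi$ if and only if $m(Y)/N\to\sqrt\pi/3$. It remains to apply Theorem \ref{thm:assignment} to $Y$ and $-Y$.
\end{proof}

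\section{Row-by-row reductions}\label{sec:reduction}

In this section we prove Theorem \ref{thm:assignment}(1). An assignment may use only one entry of each row and of each column. We remove these $2N$ constraints one at a time. Each removal costs about $L/9$ and lowers the entries concerned by independent copies of $X$.

We begin with a single constraint. For $x>0$ and $Q\geq0$, put
\[
\Delta(x,Q)=e^{-Q}-\varphi(x)+\varphi(x)\bigl(Q+\log\varphi(x)\bigr).
\]
With $v=Q+\log\varphi(x)$, this equals $\varphi(x)(e^{-v}-1+v)$. Hence $\Delta\geq0$, with equality only for $Q=-\log\varphi(x)$. A maximum over an empty set is understood to be zero.

\begin{lemma}\label{lem:onemax}
Let $\xi_1,\dots,\xi_n$ be independent integrable real variables, independent of $X$. Put $q_j(x)=\P(\xi_j>x)$ and $Q=\sum_jq_j$. Then
\[
\E\max_j(\xi_j)_+\leq\frac L9+\sum_j\E(\xi_j-X)_+
+\frac12\sum_j\int_0^\infty q_j^2\,\d x-\int_0^\infty\Delta(x,Q(x))\,\d x.
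\]
\end{lemma}

\begin{proof}
Since $0\leq e^{-q}-(1-q)\leq q^2/2$, we have
\[
\P\bigl(\max_j\xi_j>x\bigr)=1-\prod_j(1-q_j)\leq1-e^{-Q}+\frac12\sum_jq_j^2.
\]
Also, $1-e^{-Q}=(1-\varphi+\varphi\log\varphi)+\varphi Q-\Delta(x,Q)$. We integrate over $x>0$, and use Proposition \ref{prop:law}(2) together with $\int_0^\infty\varphi q_j\,\d x=\E(\xi_j-X)_+$.
\end{proof}

Let $G$ be a nonnegative matrix with $N$ columns and any finite number of rows. A \emph{matching} is a set of positions in distinct rows and distinct columns, and its weight is the sum of the corresponding entries. For a set $D$ of columns, let $V(G,D)$ be the largest weight of a matching that avoids $D$, and let $V(G)=V(G,\emptyset)$. For a column $j$ and a set $R$ of columns, we define
\begin{align*}
Z_j(D)&=V(G,D)-V(G,D\cup\{j\}),\\
\delta(D,R)&=V(G,D)-V(G,D\cup R)-\sum_{j\in R}Z_j(D).
\end{align*}
Note that $Z_j(D)\geq0$, and that $Z_j(D)=0$ for $j\in D$.

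A vector $y\in[0,\infty)^N$ can be added to $G$ in two ways. The matrix $G\sqcup y$ has one new row, equal to $y$. The matrix $G\oplus y$ has $N$ new rows, the $j$th of which has the entry $y_j$ in column $j$ and zeros elsewhere.

\begin{lemma}\label{lem:matching}
We have $\sum_jZ_j(D)\leq V(G)$, and $\delta(D,R)$ is nondecreasing in $R$. Moreover,
\begin{align}
V(G\sqcup y,D)&=V(G,D)+\max_{j\notin D}\,(y_j-Z_j(D))_+,\label{eq:addrow}\\
V(G\oplus y,D)&\geq V(G,D)+\sum_{j\notin D}(y_j-Z_j(D))_+-\delta(D,\supp y).\label{eq:splitrow}
\end{align}
\end{lemma}

\begin{proof}
Let $M$ be an optimal matching avoiding $D$. Then $Z_j(D)$ is at most the weight that $M$ collects in column $j$, which gives the first claim.

The monotonicity of $\delta$ follows from Shapley's inequality \cite{S}: if $D\subseteq D'$ and $j\notin D'$, then $Z_j(D)\leq Z_j(D')$. We recall the argument. If $M$ avoids $j$, then $Z_j(D)=0$. Otherwise, let $M'$ be an optimal matching avoiding $D'\cup\{j\}$. View positions as edges between rows and columns. The component of $j$ in $M\triangle M'$ is an alternating path starting at $j$. All its other columns are covered by $M'$, so none of its columns lies in $D'$. Exchanging $M$ and $M'$ along this path gives
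\[
V(G,D)+V(G,D'\cup\{j\})\leq V(G,D\cup\{j\})+V(G,D'),
\]
as required.

Equation \eqref{eq:addrow} follows by distinguishing the column, if any, that is matched to the new row. For \eqref{eq:splitrow}, let $R=\{j\notin D:y_j>Z_j(D)\}\subseteq\supp y$. Matching the columns of $R$ to their new rows gives
\begin{align*}
V(G\oplus y,D)&\geq\sum_{j\in R}y_j+V(G,D\cup R)\\
&=V(G,D)+\sum_{j\in R}(y_j-Z_j(D))-\delta(D,R).\qedhere
\end{align*}
\end{proof}

The defect $\delta$ becomes small on average after a few random columns are deleted. Let $D_t$ contain each column independently with probability $1-e^{-t}$.

\begin{lemma}\label{lem:defect}
Fix $G$ and $\eps,s\in(0,1]$. Let $D=D_\tau$, where $\tau$ is uniform on $[0,\eps]$. Let $R$ be independent of $D$ and contain the columns independently, each with probability at most $1-e^{-s}$. Then
\[
\E\,\delta(D,R)\leq\frac{2s^2}{\eps}V(G).
\]
\end{lemma}

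\begin{proof}
By monotonicity, we may assume that all the probabilities equal $1-e^{-s}$. Then $D_t\cup R$ has the law of $D_{t+s}$. Each column outside $D_t$ enters it at rate one, so
\[
z(t):=-\frac{\d}{\d t}\E V(G,D_t)=\E\sum_jZ_j(D_t)\in[0,V(G)].
\]
Thus $\E\,\delta(D_t,R)=\int_t^{t+s}z(r)\,\d r-(1-e^{-s})z(t)$. The integral of this expression over $t\in[0,\eps]$ is at most
\[
s\int_0^{\eps+s}z(t)\,\d t-\Bigl(s-\frac{s^2}{2}\Bigr)\int_0^\eps z(t)\,\d t\leq2s^2V(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:assignment}(1)]
Put $\sigma_{ij}^2=\E Y_{ij}^2$ and $\Sigma=\sum_j\max_i|Y_{ij}|$. By the Cauchy--Schwarz inequality,
\[
\E A(Y)\leq\E\Sigma\leq\sum_j\Bigl(\sum_i\sigma_{ij}^2\Bigr)^{1/2}\leq N.
\]
We may therefore assume that $\eps:=K^{1/3}N^{-1/6}\leq1/2$. Let $X_{ij}$ be independent copies of $X$, independent of $Y$, and put
\[
w_{ij}=(Y_{ij}-\eps)_+,\qquad y_{ij}=(w_{ij}-X_{ij})_+.
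\]
For $x\geq0$, we have $\P(y_{ij}>x)\leq\P(w_{ij}>x)\leq\sigma_{ij}^2/(x+\eps)^2$. This has two consequences. First, with $s=2K/(N\eps^2)=2\eps/\sqrt N\leq1$,
\[
\P(y_{ij}>0)\leq s/2\leq1-e^{-s}.
\]
Second, the numbers $\rho_{ij}=\frac12\int_0^\infty\P(w_{ij}>x)^2\,\d x$ satisfy
\[
\sum_{i,j}\rho_{ij}\leq\sum_{i,j}\frac{\sigma_{ij}^4}{6\eps^3}\leq\frac{K}{6\eps^3}=\frac{\sqrt N}{6}.
\]

Write $w_i$ and $y_i$ for the rows of $w$ and $y$. For $0\leq i\leq N$, build $G_i$ from the empty matrix by adding $y_1,\dots,y_i$ with $\oplus$ and $w_{i+1},\dots,w_N$ with $\sqcup$. Take $D$ as in Lemma \ref{lem:defect}, independent of everything else. Since $G_0=w$ and $\P(j\in D)\leq\eps$,
\begin{equation}\label{eq:start}
\E A(Y)\leq\eps N+\E V(G_0)\leq2\eps N+\E V(G_0,D).
\end{equation}

Fix $i\geq1$. Up to the order of the rows, $G_{i-1}=G\sqcup w_i$ and $G_i=G\oplus y_i$, where $G$ is independent of $(w_i,y_i)$ and $V(G)\leq\Sigma$. Condition on $G$ and $D$, and apply Lemma \ref{lem:onemax} to $\xi_j=w_{ij}-Z_j(D)$ for $j\notin D$. As $Z_j(D)\geq0$, we have $(\xi_j-X_{ij})_+=(y_{ij}-Z_j(D))_+$. Hence \eqref{eq:addrow} gives
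\[
\E V(G_{i-1},D)\leq\E V(G,D)+\frac L9+\E\sum_{j\notin D}(y_{ij}-Z_j(D))_++\sum_j\rho_{ij}.
\]
Lemma \ref{lem:defect}, applied conditionally on $G$, gives $\E\,\delta(D,\supp y_i)\leq2s^2N/\eps=8\eps$. By \eqref{eq:splitrow}, we conclude that
\begin{equation}\label{eq:step}
\E V(G_{i-1},D)\leq\E V(G_i,D)+\frac L9+8\eps+\sum_j\rho_{ij}.
\end{equation}

At the end of this process, $V(G_N,D)\leq\sum_j\max_iy_{ij}$. We apply Lemma \ref{lem:onemax} once more, now to each column of $y$. By Proposition \ref{prop:law}(1),
\[
\E(y_{ij}-X')_+=\E(w_{ij}-X-X')_+\leq\frac{\pi\sigma_{ij}^2}{8L}.
\]
With $Q_j(x)=\sum_i\P(y_{ij}>x)$, this yields
\begin{equation}\label{eq:end}
\E V(G_N,D)\leq\frac{NL}{9}+\frac{\pi N}{8L}+\frac{\sqrt N}{6}-\sum_j\int_0^\infty\Delta(x,Q_j(x))\,\d x.
\end{equation}
We add \eqref{eq:start}, \eqref{eq:step} for $i=1,\dots,N$, and \eqref{eq:end}. Using \eqref{eq:L} and $\sqrt N/3\leq\eps N$, we obtain
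\begin{equation}\label{eq:stability}
\frac{\E A(Y)}{N}+\frac1N\sum_j\int_0^\infty\Delta(x,Q_j(x))\,\d x\leq\frac{\sqrt\pi}{3}+11\eps.
\end{equation}
The claim follows because $\Delta\geq0$.
\end{proof}

\section{Asymptotic behavior of the optimal assignment}\label{sec:asymptotics}

We now prove the two implications of Theorem \ref{thm:assignment}(2). Throughout this section, $Y\in\I_N$ has i.i.d.\ entries, so part (1) applies with $K=1$.

\subsection{Uniqueness of the limiting tail}

\begin{proposition}
If $\E A(Y)/N\to\sqrt\pi/3$, then \eqref{eq:tail} holds.
\end{proposition}

\begin{proof}
Put $T_N(x)=N\,\P(Y_{11}>x+N^{-1/6})$. In \eqref{eq:stability}, every $Q_j(x)$ equals $\E\,T_N(x+X)$. Therefore
\[
\int_0^\infty\Delta\bigl(x,\E\,T_N(x+X)\bigr)\,\d x\longrightarrow0.
\]
The functions $T_N$ are nonincreasing and satisfy $T_N(x)\leq x^{-2}$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise on $(0,\infty)$ to a nonincreasing function $T_\infty\geq0$. Dominated convergence and Fatou's lemma give
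\[
\E\,T_\infty(x+X)=-\log\varphi(x)=\E\,T(x+X)\qquad\text{for almost every }x>0.
\]
This expression vanishes for $x>L$, and $X$ charges every neighborhood of zero. Hence $T_\infty=0$ on $(L,\infty)$.

Now replace $x$ by $x+X'$ and take expectations. By Proposition \ref{prop:law}(1),
\[
\frac{\pi}{4L}\int_x^LT_\infty(t)\,\d t=\frac{\pi}{4L}\int_x^LT(t)\,\d t\qquad(0<x<L).
\]
Since $T$ is continuous and $T_\infty$ is monotone, $T_\infty=T$ everywhere. Thus $T_N\to T$ pointwise. The same two properties allow us to remove the shift by $N^{-1/6}$.
\end{proof}

\subsection{Construction of a nearly optimal matching}
Let $(w_l)$ be a Poisson process of intensity $\nu$, and let $X_l$ be independent copies of $X$. For $x>0$, the number of $l$ with $w_l-X_l>x$ is a Poisson variable of mean $\E\,T(x+X)$. Proposition \ref{prop:law}(3) therefore says that
\begin{equation}\label{eq:RDE}
\sup_l\,(w_l-X_l)_+\quad\text{has the law of }X.
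\end{equation}
Following Aldous \cite{A92}, \cite{A01}, we use this identity on a random tree and transfer the outcome to a fractional matching of the matrix.

\begin{proposition}
If \eqref{eq:tail} holds, then $\liminf_N\E A(Y)/N\geq\sqrt\pi/3$.
\end{proposition}

\begin{proof}
(i) \emph{Reduction to a sparse matrix.} For every real matrix $x$, with entrywise positive part $x_+$, we have $A(x)\geq V(x_+)-|x|_2$. Indeed, take an optimal matching for $x_+$ that uses only positive entries. If it leaves an $n\times n$ block unmatched, a uniform completion adds on average $1/n$ times the sum of that block, which is at least $-|x|_2$.

Fix $\eta\in(0,L)$ and put $d=T(\eta)$. For $N\geq d$, let $W$ have i.i.d.\ entries that vanish with probability $1-d/N$ and otherwise have the law $d^{-1}\nu|_{(\eta,L]}$. Couple each $W_{ij}$ monotonically with $Y_{ij}$. By \eqref{eq:tail} and dominated convergence,
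\[
N\,\E\bigl(W_{11}-(Y_{11})_+\bigr)_+=\int_0^L\bigl(\min(d,T(x))-N\,\P(Y_{11}>x)\bigr)_+\d x\longrightarrow0.
\]
As $\E|Y|_2\leq\sqrt N$, it follows that
\begin{equation}\label{eq:sparse}
\E A(Y)\geq\E V(W)-o(N).
\end{equation}

(ii) \emph{The limiting tree.} Let $\mathcal T$ consist of an edge $e_0=\{o,o'\}$, whose weight $w_0$ has the law $d^{-1}\nu|_{(\eta,L]}$, and of two independent Galton--Watson trees rooted at $o$ and $o'$. In these trees, the weights $w_{vv'}$ of the edges from a vertex $v$ to its children $v'$ form a Poisson process of intensity $\nu|_{(\eta,L]}$.

Let $O$ be the supremum in \eqref{eq:RDE} restricted to the points $w_l\leq\eta$, and attach independent copies $O_v$ of $O$ to the vertices. Place independent copies of $X$ on one generation, and compute the values on the earlier generations by
\begin{equation}\label{eq:recursion}
X_v=\max\Bigl(O_v,\ \max_{v'\text{ child of }v}(w_{vv'}-X_{v'})\Bigr).
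\end{equation}
By \eqref{eq:RDE}, the resulting laws are consistent as the generation varies. Kolmogorov's theorem, applied to each of the two trees, gives variables $X_v$ that satisfy \eqref{eq:recursion} everywhere. Given a tree up to some generation, and the $O_v$ of the earlier generations, the $X_v$ of that generation are independent copies of $X$.

In particular, $w_0$, $X_o$ and $X_{o'}$ are independent. For the event $\mathcal E=\{w_0>X_o+X_{o'}\}$, Proposition \ref{prop:law}(1) gives
\begin{equation}\label{eq:treevalue}
d\cdot\E[w_0\mathbf 1_{\mathcal E}]=\frac{\pi}{4L}\int_{(\eta,L]}w^2\,\nu(\d w).
\end{equation}

(iii) \emph{A local rule.} Let $r\geq1$, and suppose that the ball $\Gamma_r(v)$ of radius $r$ around a vertex $v$ of a weighted graph is a finite tree. Give its vertices independent rewards, distributed as $X$ at distance $r$ from $v$ and as $O$ elsewhere. The score of a matching of the ball is its weight plus the rewards of the unmatched vertices. For an edge $e$ at $v$, let $p_r(v,e)$ be the probability, over the rewards, that $e$ belongs to every matching of maximal score. If the ball is not a tree, put $p_r(v,e)=0$. In both cases,
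\begin{equation}\label{eq:feasible}
\sum_{e\ni v}p_r(v,e)\leq1.
\end{equation}

Consider $\Gamma_r(o)$ in $\mathcal T$. By (ii), we may use the $X_v$ as rewards on its boundary and the $O_v$ as rewards inside. Induction from the leaves and \eqref{eq:recursion} show that $X_v$ is the optimal score of the subtree of the ball rooted at $v$, minus the optimal score of that subtree with $v$ deleted. Thus $e_0$ lies in every optimal matching exactly when $\mathcal E$ occurs. This means that
\[
p_r(o,e_0)=\P(\mathcal E\mid\Gamma_r(o)),
\]
where $e_0$ is marked in the ball. The same holds for $o'$. By martingale convergence, both quantities tend to $\P(\mathcal E\mid\mathcal T)$. Hence
\begin{equation}\label{eq:martingale}
\theta_r:=\E\bigl[w_0\min\bigl(p_r(o,e_0),p_r(o',e_0)\bigr)\bigr]\longrightarrow\E[w_0\mathbf 1_{\mathcal E}]\qquad(r\to\infty).
\end{equation}

(iv) \emph{Back to the matrix.} View the nonzero entries of $W$ as the edges of a weighted bipartite graph. For an edge $e$ between row $i$ and column $j$, put $f_{ij}=\min(p_r(i,e),p_r(j,e))$, and put $f_{ij}=0$ if $W_{ij}=0$. By \eqref{eq:feasible}, the matrix $f$ is doubly substochastic. It is therefore a convex combination of matchings, and $V(W)\geq\langle W,f\rangle$.

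Condition on $W_{11}>0$. For fixed $r$, the union of the balls around row $1$ and column $1$ converges in total variation to $\Gamma_r(o)\cup\Gamma_r(o')$. Indeed, the numbers of children in its exploration converge from binomial to Poisson variables of mean $d$, a cycle appears with probability $o(1)$, and the edge weights already have the right law. Since $\P(W_{11}>0)=d/N$, we get $\E\langle W,f\rangle/N\to d\,\theta_r$.

Combining this with \eqref{eq:sparse}, \eqref{eq:martingale} and \eqref{eq:treevalue}, we find
\[
\liminf_{N\to\infty}\frac{\E A(Y)}{N}\geq\frac{\pi}{4L}\int_{(\eta,L]}w^2\,\nu(\d w).
\]
As $\eta\to0$, the right-hand side tends to $\sqrt\pi/3$, by Proposition \ref{prop:law}(4) and \eqref{eq:L}.
\end{proof}

Together with part (1), the two propositions complete the proof of Theorem \ref{thm:assignment}.

\section{Failure of the comparison for products of centered entries}\label{sec:products}

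The products of $k$ centered entries in distinct rows and columns are the building blocks of the calculus in \cite{CN}. By \cite[Theorem A]{CCN}, each of them has asymptotically the same $L^2$ norm as its Bernoulli analogue when $k=o(\sqrt N)$. For their linear combinations, an exponential loss occurs.

\begin{theorem}\label{thm:products}
Fix $b\geq1$. Let $Y\in\I_N$ have entries bounded by $b$, and let $1\leq k=o(N)$. There is a polynomial with matrix coefficients
\[
P(x)=\sum_{\mathbf i,\mathbf j}x_{i_1j_1}\cdots x_{i_kj_k}\,a_{\mathbf i\mathbf j},
\]
where each of the multi-indices $\mathbf i$ and $\mathbf j$ has $k$ distinct components, such that $\int\|P([g])\|\,\d g>0$ for large $N$ and
\[
\int_{g\in S_N}\|P([g])\|\,\d g\geq\Bigl(\frac{3}{\sqrt\pi}-o(1)\Bigr)^k\,\E\|P(Y)\|.
\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:main} and take $a_{\mathbf i\mathbf j}=a_{i_1j_1}\cdots a_{i_kj_k}$. The matrix $P(x)$ is diagonal. Given $h\in S_N$, put $t_i=x^\circ_{i\,h(i)}$ and $p_l=\sum_it_i^l$. By Newton's identities, the entry of $P(x)$ at $h$ is
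\begin{equation}\label{eq:Newton}
\sum_{i_1,\dots,i_k\text{ distinct}}t_{i_1}\cdots t_{i_k}
=\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\prod_{\gamma\text{ cycle of }\sigma}p_{|\gamma|}.
\end{equation}
For $x=[g]$ and $h=g$, exactly $n(g)$ of the $t_i$ equal $1-1/N$, and the others vanish. The left-hand side is then at least $(n(g)-k)_+^k$. By \eqref{eq:gside} and Jensen's inequality,
\[
\int_{g\in S_N}\|P([g])\|\,\d g\geq\bigl(N-N^{7/8}-k\bigr)_+^k.
\]

For $x=Y$, put $\Lambda=\max(\|Y^\circ\|_*,N/2)$. Then $|p_1|\leq\Lambda$, and $|p_l|\leq Nb^l\leq\Lambda(2b^2)^{l-1}$ for $l\geq2$. If $\#\sigma$ is the number of cycles of $\sigma$, then \eqref{eq:Newton} gives
\[
\|P(Y)\|\leq\sum_{\sigma\in S_k}\Lambda^{\#\sigma}(2b^2)^{k-\#\sigma}
=\prod_{l=0}^{k-1}(\Lambda+2b^2l)\leq(\Lambda+2b^2k)^k.
\]
By Lemma \ref{lem:concentration},
\[
(\E\|P(Y)\|)^{1/k}\leq\max\bigl(\E\|Y^\circ\|_*,N/2\bigr)+Cb\sqrt{kN}+2b^2k.
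\]
Since $1/2<\sqrt\pi/3$, this is at most $(\sqrt\pi/3+o(1))N$ by \eqref{eq:Yside}.
\end{proof}

\section{Comparing with Bernoulli entries: examples}\label{sec:examples}

We return to the model of Bordenave's question. Let $B$ have independent Bernoulli entries of parameter $1/N$, so that $[B]=B-J/N\in\I_N$.

\begin{example}\label{ex:Bernoulli}
We have $A([B])=V(B)-1$ and $A(-[B])\leq1$. The Karp--Sipser formula \cite{KaS}, in the bipartite form of \cite[Theorem 3]{BLS}, states that
\[
\frac{V(B)}{N}\longrightarrow2-2\omega-\omega^2=0.544\ldots
\]
in probability, where $\omega$ is the real solution of $\omega=e^{-\omega}$. As $V(B)\leq N$, the quotient $m([B])/N$ has the same limit. Corollary \ref{cor:twosided} and Lemma \ref{lem:concentration} now give, for $k=o(N)$,
\[
c_k([B])\longrightarrow\frac{1}{2-2\omega-\omega^2}=1.838\ldots.
\]
So the Bernoulli model is strictly worse than $Y^*$, although its entries have exactly the law of the entries of $[g]$. For $Y=[B]$, the proof of Theorem \ref{thm:products} also gives this larger constant.
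\end{example}

Some restriction on $k$ of order $N$ is necessary in Theorem \ref{thm:main}(1).

\begin{example}
The matrix $B$ is a permutation matrix with probability
\[
\frac{N!}{N^N}\Bigl(1-\frac1N\Bigr)^{N^2-N}\geq e^{-2N},
\]
and on this event it is uniform in $S_N$. Hence $c_k([B])\leq e^{2N/k}$. For $k\geq4N$, this is at most $\sqrt e<3/\sqrt\pi$. Testing a single entry gives $c_k([B])\geq1$, so $c_k([B])\to1$ when $k/N\to\infty$.
\end{example}

A smaller loss is already visible in degree four with scalar coefficients.

\begin{example}
Let $N$ be a multiple of $100$. Put $a_j=9$ for $j\leq N/100$ and $a_j=-1$ otherwise. Then $\sum_ja_j[g_{1j}]$ is ten times a centered Bernoulli variable of parameter $1/100$, so its fourth moment is $96.0597$. On the other hand, the averages of $a_j^2$ and $a_j^4$ are $1.8$ and $66.6$. Thus
\[
\E\Bigl(\sum_ja_j[B_{1j}]\Bigr)^4\longrightarrow66.6+3\,(1.8)^2=76.32.
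\]
\end{example}

\begin{remark}
The coefficients used in Theorems \ref{thm:main} and \ref{thm:products} commute, but they have size $N!$. We have not determined the best constant when their size is bounded by a power of $N$, or when the $k$th power of the norm is replaced by the trace of a $k$th power. For the products of Section \ref{sec:products}, we have proved only the lower bound.
\end{remark}

\begin{thebibliography}{FKLM24}

\bibitem[Ald92]{A92} D.~Aldous. Asymptotics in the random assignment problem. \emph{Probab. Theory Related Fields}, 93:507--534, 1992.

\bibitem[Ald01]{A01} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms}, 18:381--418, 2001.

\bibitem[BC19]{BC19} C.~Bordenave and B.~Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.}, 190:811--875, 2019.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

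\bibitem[BLS13]{BLS} C.~Bordenave, M.~Lelarge, and J.~Salez. Matchings on infinite graphs. \emph{Probab. Theory Related Fields}, 157:183--208, 2013. arXiv:1102.0712.

\bibitem[Bor20]{B20} C.~Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 53:1393--1439, 2020.

\bibitem[CCN26]{CCN} Y.~Cardin, B.~Collins, and M.~Nagatsu. Moments of centered monomials in random permutation matrices. arXiv:2612.13224, 2026.

\bibitem[CN25]{CN} B.~Collins and M.~Nagatsu. Weingarten calculus for centered random permutation matrices. arXiv:2503.18453, 2025.

\bibitem[FKLM24]{FKLM} Y.~Filmus, G.~Kindler, N.~Lifshitz, and D.~Minzer. Hypercontractivity on the symmetric group. \emph{Forum Math. Sigma}, 12, 2024.

\bibitem[FL03]{FL} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 111:535--564, 2003.

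\bibitem[GNS06]{GNS} D.~Gamarnik, T.~Nowicki, and G.~Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. \emph{Random Structures Algorithms}, 28:76--106, 2006.

\bibitem[Gum54]{G} E.~J. Gumbel. The maxima of the mean largest value and of the range. \emph{Ann. Math. Statist.}, 25:76--84, 1954.

\bibitem[HD54]{HD} H.~O. Hartley and H.~A. David. Universal bounds for mean range and extreme observation. \emph{Ann. Math. Statist.}, 25:85--99, 1954.

\bibitem[KS81]{KaS} R.~M. Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{22nd Annual Symposium on Foundations of Computer Science}, pages 364--375, 1981.

\bibitem[KS85]{KwS} S.~Kwapie\'n and C.~Sch\"utt. Some combinatorial and probabilistic inequalities and their application to Banach space theory. \emph{Studia Math.}, 82:91--106, 1985.

\bibitem[LT22]{LT} M.~Lifshits and A.~Tadevosian. On the maximum of random assignment process. arXiv:2201.11390, 2022.

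\bibitem[Mon08]{Mo} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.}, 19:385--403, 2008.

\bibitem[MP81]{MP} M.~B. Marcus and G.~Pisier. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem[MS20]{MS} G.~Mordant and J.~Segers. Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722, 2020.

\bibitem[NV23]{NV} P.~Nuti and J.~Vondr\'ak. Towards an optimal contention resolution scheme for matchings. In \emph{Integer Programming and Combinatorial Optimization}, 2023.

\bibitem[Sha62]{S} L.~S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Res. Logist. Quart.}, 9:45--48, 1962.

\bibitem[Tro12]{T} J.~A. Tropp. A comparison principle for functions of a uniformly random subspace. \emph{Probab. Theory Related Fields}, 153:759--769, 2012.

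\end{thebibliography}

\end{document}
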